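\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}

\newcommand{\owgt}{\textsc{1-way Gradient Transfer}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ff}{f_{\mathrm{f}}}
\newcommand{\fc}{f_{\mathrm{c}}}
\newcommand{\gc}{g_{\mathrm{c}}}
\newcommand{\slr}{\eta_{\mathrm{s}}}
\newcommand{\cvar}{\sigma_{\mathrm{c}}^2}
\newcommand{\fvar}{\sigma_{\mathrm{f}}^2}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{One Radius per Round:\\A Short Convergence Proof for 1-way Gradient Transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed federated learning minimizes the sum of a loss held by clients and a loss held by the server. The main theorem of \citet{augenstein2022} bounds the number of rounds that their \owgt algorithm needs on strongly convex, general convex, and non-convex losses. We give a self-contained proof of all three bounds from two short lemmas. The client iterates and the next server iterate are weighted sums of the same stochastic gradients, and their weights obey the same two bounds. One linear inequality therefore controls all of them, with no recursion to unroll over local steps. One progress inequality then covers all three classes of losses. The proof applies to every learning rate that the original theorem allows, and it extends to heterogeneous clients.
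\end{abstract}

\section{Introduction}
\label{sec.intro}

In federated learning (FL) \citep{mcmahan2017}, a server trains a model with the help of clients that keep their data to themselves. \citet{augenstein2022} study \emph{mixed FL}, where the server also has a loss of its own. The goal is to minimize the sum of a federated loss $\ff$ and a centralized loss $\fc$:
\begin{equation}
f(x)=\ff(x)+\fc(x).
\end{equation}

In their \owgt algorithm, the server computes one stochastic gradient of $\fc$ per round, and the clients add it to each of their local gradients. Their Theorem B.2 shows that this converges at the rates of minibatch SGD. It is the one convergence theorem that they prove in full, and it is our subject.\footnote{Their bounds for two other algorithms are obtained by reference to \citet{karimireddy2020}. We do not treat those algorithms.} Its proof (their Appendix D) uses eleven lemmas and propositions, and imports two more lemmas to solve recursions. Two observations make most of this unnecessary.

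\paragraph{Measuring Clients and Server with One Radius}
The original proof estimates movement three times: for the server update, for client drift with convexity, and for client drift without it. Each drift estimate unrolls a recursion over local steps. We instead take the smallest $r$ such that every point in the round, including the next server iterate, is within root-mean-square distance $r$ of the starting point. Each of these points is a minibatch SGD step from the starting point, up to an error of at most $r/6$. So $r$ is at most $6/5$ times the largest root-mean-square length of those steps.

\paragraph{Treating Convex and Non-Convex Losses with One Inequality}
After rescaling, the usual convex potential (squared distance to a minimizer) and the usual non-convex potential (the loss) satisfy the same inequality against a client's search direction. The progress calculation and the summation over rounds then need to be done only once.

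\paragraph{Contributions}
\begin{itemize}
\item We recover all three bounds of Theorem B.2 of \citet{augenstein2022}, with explicit constants and slightly weaker conditions on learning rates. [Section \ref{sec.conv}; Appendix \ref{app.theorem}]
\item We prove them from two lemmas and a telescoping sum, importing no convergence result. [Appendix \ref{app.proof}]
\item We prove the extension to heterogeneous clients, which the original paper states without proof. [Appendix \ref{app.het}]
\end{itemize}

\section{Algorithm}
\label{sec.algo}

The federated loss is the mean $\ff=\frac1N\sum_{i=1}^N f_i$ of $N$ client losses. As in the original analysis, clients and server use SGD, with learning rates $\eta>0$ and $\slr>0$. Clients have equal weight and take $K$ steps each. Round $t$ of \owgt starts from $x=x^{(t)}$ and produces $x^+=x^{(t+1)}$ as follows.
\begin{itemize}
\item The server computes a stochastic gradient $\gc(x)$ of $\fc$. It sends $x$ and $\gc(x)$ to a cohort $\mathcal S$ of $S$ clients, chosen independently of the data batches.
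\item Each client $i\in\mathcal S$ sets $y_{i,0}=x$ and, using its own stochastic gradients $g_i$, computes
\begin{equation}
y_{i,k+1}=y_{i,k}-\eta\bigl(g_i(y_{i,k})+\gc(x)\bigr),\qquad 0\le k<K.
\label{eqn.client}
\end{equation}
\item The server sets $x^+=x+\frac{\slr}{S}\sum_{i\in\mathcal S}(y_{i,K}-x)$.
\end{itemize}
Let $\gamma=K\eta\slr$ be the effective step size. With sums running over $i\in\mathcal S$ and $0\le k<K$, the server update is
\begin{equation}
x^+=x-\frac{\gamma}{KS}\sum_{i,k}\bigl(g_i(y_{i,k})+\gc(x)\bigr).
\label{eqn.server}
\end{equation}

\section{Related Work}
\label{sec.related}

\owgt first appeared in \citet{augenstein2021}. The only earlier proof of its convergence that we know is that of \citet{augenstein2022}. It follows the analysis of \textsc{FedAvg} and SCAFFOLD by \citet{karimireddy2020}, which already uses a server learning rate of order $\sqrt S$. Local SGD with two learning rates, but without a server loss, is also analyzed by \citet{woodworth2020}, \citet{khaled2025}, and \citet{fradin2025}. The last of these emphasizes the same $\sqrt S$ scaling.

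Several earlier arguments are close to our radius bound. Writing a client's displacement as a sum of gradients and splitting off the noise is common; see \citet[Lemma D.10]{morishita2026} for a recent example. Bounding squared client drift by a small multiple of itself, and rearranging, appears in \citet{wang2020}. These are estimates for the clients, and the server update needs an estimate of its own. \citet[Lemma 7]{tovmasyan2026} use a common root-mean-square bound for local and server points. Theirs measures distance to the minimizer and is built up step by step. Ours measures distance to the start of the round and follows directly from two norms of the weights.

The remaining ingredients are classical. Analyzing a stochastic method through a general smooth potential goes back at least to \citet{polyak1973}, and the non-convex potential is the one in \citet{ghadimi2013}. The convex case of our inequality \eqref{eqn.direction} is the standard bound for a gradient taken at a shifted point \citep{devolder2014}. A version of it is the perturbed strong convexity lemma of \citet{karimireddy2020}, which the original proof also uses. The geometric averaging weights are as in \citet{stich2019}. We derive what we need of each.

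\section{Convergence}
\label{sec.conv}

\subsection{Preliminaries}
\label{subsec.prelims}

We work under the hypotheses of \citet{augenstein2022}. The loss $f$ has a minimizer $x^*$. Both $\ff$ and $\fc$ are $\beta$-smooth, meaning that their gradients are $\beta$-Lipschitz, so $f$ is $2\beta$-smooth. Recall that an $L$-smooth function $h$ satisfies
\begin{equation}
h(u)\le h(v)+\langle\nabla h(v),u-v\rangle+\tfrac L2\|u-v\|^2\qquad\text{for all }u,v.
\label{eqn.smooth}
\end{equation}
A function is $\mu$-convex if the reverse inequality holds with $\mu$ in place of $L$. In the \emph{convex cases}, $\ff$ and $\fc$ are $\mu$-convex for some $\mu\ge0$, and necessarily $\mu\le\beta$. In the \emph{non-convex case}, we assume no convexity and set $\mu=0$ in all formulas.

\begin{assumption}
\label{assump.noise}
Clients are homogeneous, and each stochastic gradient uses a fresh batch. Conditionally on all earlier draws, a query at a point $y$ satisfies
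\begin{align*}
\E\, g_i(y)&=\nabla\ff(y), & \E\|g_i(y)-\nabla\ff(y)\|^2&\le\sigma^2,\\
\E\, \gc(y)&=\nabla\fc(y), & \E\|\gc(y)-\nabla\fc(y)\|^2&\le\cvar.
\end{align*}
\end{assumption}

The bounds are expressed through
\[
V=\frac{\sigma^2+KS\cvar}{KS},\qquad D=\|x^{(0)}-x^*\|,\qquad F=f(x^{(0)})-f(x^*).
\]

\subsection{Bounds}

Table \ref{tab.bounds} lists the number of rounds that suffices for expected error $\epsilon$. As in the original proof, error is the excess loss of an averaged iterate in the convex cases, and the squared gradient norm in the non-convex case. The formal statement is Theorem \ref{theorem.main}.

\begin{table}[ht]
\centering
\caption{Effective step sizes and sufficient numbers of rounds, for any $\slr\ge\frac34\sqrt S$. The client learning rate is $\eta=\gamma/(K\slr)$.}
\label{tab.bounds}
\smallskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
 & Step size $\gamma$ & Rounds $T$ at least\\
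\midrule
\textsc{Strongly convex} & $\min\bigl\{\frac1{8\beta},\frac{\epsilon}{12V}\bigr\}$ & $\max\bigl\{\frac{12V}{\mu\epsilon},\frac{8\beta}{\mu}\bigr\}\log\bigl(1+\frac{4\mu D^2}{\epsilon}\bigr)$\\
\textsc{General convex} & $\min\bigl\{\frac1{8\beta},\frac{\epsilon}{12V}\bigr\}$ & $\max\bigl\{\frac{48VD^2}{\epsilon^2},\frac{32\beta D^2}{\epsilon}\bigr\}$\\
\textsc{Non-convex} & $\min\bigl\{\frac1{8\beta},\frac{\epsilon}{48\beta V}\bigr\}$ & $\max\bigl\{\frac{768V\beta F}{\epsilon^2},\frac{128\beta F}{\epsilon}\bigr\}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{One range of learning rates serves all three cases}
The original theorem requires $\slr>\sqrt{5S/8}$ and $\gamma\le1/(8\beta)$ in the convex cases, and $\slr\ge\sqrt S$ and $\gamma\le1/(18\beta)$ in the non-convex case. Our range, $\slr\ge\frac34\sqrt S$ and $\gamma\le1/(8\beta)$, contains both. We allow all $K\ge1$ and $S\ge1$.

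\paragraph{The factor $\sqrt S$ matches client noise to server noise}
A client puts weight $\eta$ on at most $K$ gradients, so its squared weights sum to at most $\gamma^2/(K\slr^2)$. The server's squared weights sum to $\gamma^2/(KS)$. The two agree at $\slr=\sqrt S$, which is why a single estimate can serve for both.

\section{Conclusion}

The convergence of \owgt follows from one bound on how far a round moves and one bound on how much progress it makes.

The argument has the same limits as the original. It treats local steps as a perturbation of minibatch SGD, so it cannot show that they do better than minibatch SGD. It needs a server learning rate of order at least $\sqrt S$, and it does not address adaptive optimizers. We have not optimized the absolute constants.

\appendix

\section{Convergence Theorem}
\label{app.theorem}

For $T\ge1$, define averaging weights and an averaged iterate by
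\[
p_t=(1-\mu\gamma)^{-(t+1)},\qquad P_T=\sum_{t=0}^{T-1}p_t,\qquad \bar x^{(T)}=\frac1{P_T}\sum_{t=0}^{T-1}p_t\,x^{(t)}.
\]
When $\mu=0$, the average is uniform and $P_T=T$.

\begin{theorem}
\label{theorem.main}
In the setting of Section \ref{subsec.prelims}, run \owgt with $\slr\ge\frac34\sqrt S$ and $\eta\le\frac1{8\beta K\slr}$. Then
\begin{align}
\E f(\bar x^{(T)})-f(x^*)&\le\frac{2D^2}{\gamma P_T}+6\gamma V &&\text{in the convex cases,}\label{eqn.convex}\\
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(x^{(t)})\|^2&\le\frac{8F}{\gamma T}+24\beta\gamma V &&\text{in the non-convex case.}\label{eqn.nonconvex}
\end{align}
With $\gamma$ and $T$ as in Table \ref{tab.bounds}, these errors are at most $\epsilon$. In particular, the following numbers of rounds suffice, where $\tilde{\mathcal O}$ hides logarithmic factors:
\begin{align*}
&\text{Strongly convex:} & T&=\tilde{\mathcal O}\Bigl(\frac{\sigma^2+KS\cvar}{KS\mu\epsilon}+\frac\beta\mu\log\frac1\epsilon\Bigr),\\
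&\text{General convex:} & T&=\mathcal O\Bigl(\frac{(\sigma^2+KS\cvar)D^2}{KS\epsilon^2}+\frac{\beta D^2}{\epsilon}\Bigr),\\
&\text{Non-convex:} & T&=\mathcal O\Bigl(\frac{(\sigma^2+KS\cvar)\beta F}{KS\epsilon^2}+\frac{\beta F}{\epsilon}\Bigr).
\end{align*}
\end{theorem}

\section{Convergence Proof for \owgt}
\label{app.proof}

Subsection \ref{subsec.lemmas} analyzes a single round, and Subsection \ref{subsec.proof} sums over rounds. The hypotheses of Theorem \ref{theorem.main} hold throughout, so $\gamma\beta\le\frac18$.

\subsection{Definitions and Lemmas}
\label{subsec.lemmas}

Fix a round, with the notation of Section \ref{sec.algo}. In this subsection, expectations are conditional on the earlier rounds and on the cohort. For a random vector $Z$, let $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$.

\begin{definition}[Radius]
The \emph{points of the round} are $x^+$ and the $y_{i,k}$. The \emph{radius} $r$ is the maximum of $\|z-x\|_{L^2}$ over these points $z$.
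\end{definition}

The radius is finite, since the round has finitely many steps, the gradients are Lipschitz, and the noise has finite variance.

\begin{lemma}[Radius of a round]
\label{lemma.radius}
$r\le\frac85\gamma\sqrt{\|\nabla f(x)\|^2+V}$.
\end{lemma}

\begin{proof}
Let $\lambda=\frac43\gamma$. Every point of the round has the form $z=x-\sum_{i,k}w_{i,k}\bigl(g_i(y_{i,k})+\gc(x)\bigr)$, with deterministic weights $w_{i,k}\ge0$ such that
\[
W:=\sum_{i,k}w_{i,k}\le\lambda,\qquad \sum_{i,k}w_{i,k}^2\le\frac{\lambda^2}{KS}.
\]
Indeed, by \eqref{eqn.server}, $x^+$ has $KS$ weights equal to $\gamma/(KS)$. By \eqref{eqn.client}, a client iterate has at most $K$ nonzero weights, each equal to $\eta=\gamma/(K\slr)\le\lambda/(K\sqrt S)$.

Write $\zeta=\gc(x)-\nabla\fc(x)$ and $\xi_{i,k}=g_i(y_{i,k})-\nabla\ff(y_{i,k})$ for the noise. Then
\begin{equation}
x-z=\underbrace{W\nabla f(x)+W\zeta+\sum_{i,k}w_{i,k}\,\xi_{i,k}}_{\mathcal A}
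+\underbrace{\sum_{i,k}w_{i,k}\bigl(\nabla\ff(y_{i,k})-\nabla\ff(x)\bigr)}_{\mathcal B}.
\label{eqn.split}
\end{equation}
Each noise term has mean zero given those drawn before it, so the summands of $\mathcal A$ are orthogonal in $L^2$. Hence
\[
\|\mathcal A\|_{L^2}^2\le\lambda^2\Bigl(\|\nabla f(x)\|^2+\cvar+\frac{\sigma^2}{KS}\Bigr)=\lambda^2\bigl(\|\nabla f(x)\|^2+V\bigr).
\]
Smoothness and the triangle inequality give $\|\mathcal B\|_{L^2}\le\lambda\beta r\le r/6$. Taking the maximum over $z$,
\[
r\le\lambda\sqrt{\|\nabla f(x)\|^2+V}+\frac r6 .
\]
The claim follows because $\frac65\lambda=\frac85\gamma$.
\end{proof}

\begin{definition}[Potential and error]
Let
\begin{align*}
\Phi(x)&=\|x-x^*\|^2, & e(x)&=f(x)-f(x^*) &&\text{in the convex cases,}\\
\Phi(x)&=\frac{f(x)-f(x^*)}{\beta}, & e(x)&=\frac{\|\nabla f(x)\|^2}{4\beta} &&\text{in the non-convex case.}
\end{align*}
\end{definition}

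In all cases, $\Phi$ is nonnegative and $2$-smooth, and
\begin{equation}
\|\nabla f(x)\|^2\le4\beta\,e(x).
\label{eqn.grad}
\end{equation}
In the non-convex case, \eqref{eqn.grad} holds by definition. In the convex cases, it follows from \eqref{eqn.smooth}, which gives $f(x^*)\le f\bigl(x-\frac1{2\beta}\nabla f(x)\bigr)\le f(x)-\frac1{4\beta}\|\nabla f(x)\|^2$.

\begin{lemma}[Progress of a round]
\label{lemma.progress}
$\E\,\Phi(x^+)\le(1-\mu\gamma)\Phi(x)-\frac\gamma2\,e(x)+3\gamma^2V$.
\end{lemma}

\begin{proof}
For any point $y$, the direction $d(y)=\nabla\ff(y)+\nabla\fc(x)$ satisfies
\begin{equation}
\langle\nabla\Phi(x),d(y)\rangle\ge\mu\Phi(x)+2e(x)-\beta\|y-x\|^2.
\label{eqn.direction}
\end{equation}
In the convex cases, this is twice the sum of two instances of convexity and one of \eqref{eqn.smooth}:
\begin{align*}
\langle\nabla\fc(x),x-x^*\rangle&\ge\fc(x)-\fc(x^*)+\tfrac\mu2\|x-x^*\|^2,\\
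\langle\nabla\ff(y),y-x^*\rangle&\ge\ff(y)-\ff(x^*),\\
\langle\nabla\ff(y),x-y\rangle&\ge\ff(x)-\ff(y)-\tfrac\beta2\|y-x\|^2.
\end{align*}
In the non-convex case, it follows on dividing by $2\beta$ in
\[
2\langle\nabla f(x),d(y)\rangle\ge\|\nabla f(x)\|^2-\|d(y)-\nabla f(x)\|^2\ge\|\nabla f(x)\|^2-\beta^2\|y-x\|^2.
\]

By \eqref{eqn.server} and Assumption \ref{assump.noise}, $\E[x^+-x]=-\frac{\gamma}{KS}\sum_{i,k}\E\,d(y_{i,k})$. Applying \eqref{eqn.smooth} to $\Phi$ and then using \eqref{eqn.direction},
\begin{align*}
\E\,\Phi(x^+)&\le\Phi(x)-\frac{\gamma}{KS}\sum_{i,k}\E\langle\nabla\Phi(x),d(y_{i,k})\rangle+r^2\\
&\le(1-\mu\gamma)\Phi(x)-2\gamma\,e(x)+(1+\gamma\beta)r^2.
\end{align*}
Since $\frac98\bigl(\frac85\bigr)^2<3$, Lemma \ref{lemma.radius} and \eqref{eqn.grad} bound the last term by
\[
3\gamma^2\bigl(4\beta\,e(x)+V\bigr)\le\tfrac32\gamma\,e(x)+3\gamma^2V.\qedhere
\]
\end{proof}

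\subsection{Proof of Theorem \ref{theorem.main}}
\label{subsec.proof}

Take full expectations in Lemma \ref{lemma.progress}, multiply by $p_t$, and sum over $0\le t<T$. The potentials telescope, because $(1-\mu\gamma)p_t=p_{t-1}$ and $p_{-1}=1$. As $\Phi\ge0$, we get
\[
\frac1{P_T}\sum_{t=0}^{T-1}p_t\,\E\,e(x^{(t)})\le\frac{2\Phi(x^{(0)})}{\gamma P_T}+6\gamma V.
\]
In the convex cases, Jensen's inequality gives \eqref{eqn.convex}. In the non-convex case, multiplying by $4\beta$ gives \eqref{eqn.nonconvex}.

The step sizes in Table \ref{tab.bounds} make the second term of each bound at most $\epsilon/2$. The first term is at most $\epsilon/2$ once $T\ge4D^2/(\gamma\epsilon)$ in the general convex case, and once $T\ge16F/(\gamma\epsilon)$ in the non-convex case. When $\mu>0$,
\[
\gamma P_T=\frac{(1-\mu\gamma)^{-T}-1}{\mu}\ge\frac{\exp(\mu\gamma T)-1}{\mu},
\]
so $T\ge\frac1{\mu\gamma}\log(1+4\mu D^2/\epsilon)$ suffices. Substituting $\gamma$ gives the numbers of rounds in Table \ref{tab.bounds}. \qed

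\section{Heterogeneous Clients}
\label{app.het}

This appendix is not needed for Theorem \ref{theorem.main}. It proves, for \owgt, the extension announced in Section 4.2 of \citet{augenstein2022}.

\begin{proposition}
Replace the client part of Assumption \ref{assump.noise} by the following. Each $f_i$ is $\beta$-smooth, and convex in the convex cases. Each $g_i$ is conditionally unbiased for $\nabla f_i$, with variance at most $\sigma^2$. The cohort is a uniformly random set of $S$ clients, and $\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla\ff(x)\|^2\le\fvar$ for all $x$. Then Theorem \ref{theorem.main} holds with $\sigma^2+K\fvar$ in place of $\sigma^2$.
\end{proposition}

\begin{proof}
We no longer condition on the cohort. List it in uniformly random order, and let $i$ denote a position in the list, so that $f_i$ is a uniformly random client loss. The vectors $\delta_i=\nabla f_i(x)-\nabla\ff(x)$ have mean zero and $\E\|\delta_i\|^2\le\fvar$. For $i\ne j$, we have $\E\langle\delta_i,\delta_j\rangle=-\E\|\delta_i\|^2/(N-1)\le0$.

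In Lemma \ref{lemma.radius}, use $f_i$ in place of $\ff$ in $\xi_{i,k}$ and in $\mathcal B$. Then \eqref{eqn.split} holds with the extra summand $\sum_{i,k}w_{i,k}\delta_i$ in $\mathcal A$. This summand has mean zero and depends only on the cohort, so it is orthogonal to the others. Its mean square is at most $\gamma^2\fvar/S$ for $z=x^+$, and at most $(K\eta)^2\fvar$ for a client iterate. Both are at most $\lambda^2\fvar/S$, so the lemma holds with $V+\fvar/S$ in place of $V$.

In Lemma \ref{lemma.progress}, use the direction $d_i(y)=\nabla f_i(y)+\nabla\fc(x)$ for client $i$. In the convex cases, the same three inequalities, with $f_i$ for $\ff$, give \eqref{eqn.direction} with the extra term $2(f_i-\ff)(x)-2(f_i-\ff)(x^*)$ on the right. In the non-convex case, apply the same argument to $d_i(y)-\delta_i$, which is within $\beta\|y-x\|$ of $\nabla f(x)$. This gives \eqref{eqn.direction} with the extra term $\langle\nabla\Phi(x),\delta_i\rangle$. Both extra terms have mean zero, so the rest of the proof is unchanged.
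\end{proof}

\end{document}
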